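# A short proof of global convergence for fine-tuning on self-generated and reward-weighted data

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit RE($S$), the variant of REINFORCE that refreshes its rollout distribution only after $S\ge1$ gradient steps. For softmax bandits, Wang, Chen, Li and Ding (2026) proved that it converges to the optimal policy for every fixed $S$. We give a much shorter proof under the same hypotheses. The idea is to follow the reciprocal weights $e^{-\theta(a)}$ instead of the logits $\theta(a)$. We obtain three results. (1) On a common clock, the reciprocal weight of action $a$ has asymptotic slope $J_\infty-\mu(a)$, where $J_\infty$ is the limiting reward. A positive sequence cannot have negative slope, so $J_\infty$ is optimal. (2) The two-sided rate bounds of Wang et al. then follow because each inner step acts by a stochastic matrix. The slopes also give the exact asymptotic suboptimality gap, $(K-1)/(K\eta t)$ after $t$ steps with $K$ actions and learning rate $\eta$. (3) The same tools give a short proof of their separation between on-policy and off-policy learning. All proofs are self-contained.

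## 1 Introduction

REINFORCE (Williams, 1992) trains a policy on its own samples, each weighted by its reward. Self-training methods for language models, such as STaR (Zelikman et al., 2022) and RAFT (Dong et al., 2023), work similarly but take many gradient steps before sampling again. Two extreme schedules are well understood.

(1) With one gradient step per refresh, the method is softmax policy gradient. It converges globally, at rate $\Theta(1/t)$ (Agarwal et al., 2021; Mei et al., 2020).

(2) With exact fitting between refreshes, each stage multiplies the action probabilities by the rewards and renormalizes. This also converges globally (Štrupl et al., 2022; Arnal et al., 2025).

Wang et al. (2026) treated every finite schedule in between. Their central result is global convergence, on which their rate upper bound and their separation theorem both rely. It is easy to see that the reward increases to a limit $J_\infty$, and the difficulty is to show that this limit is optimal. Their proof splits the actions into three classes and bounds the gradient by a multiple of the reward still to be gained. It then passes through three divergent series to reach a contradiction. Can $J_\infty$ instead be read off from a single formula?

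**Contributions and outline.** Section 2 describes a change of variables that gives such a formula. Section 3 states the results, with theorems numbered as in Wang et al. (2026).

1. Theorem 3.1: global convergence, for every $S$, every finite initialization and the full range $\eta\mu_{\max}<4$. After the usual ascent inequality, the proof is three short steps that treat all actions alike. It needs no partition of the actions, no co-coercivity, and no bound on the gradient in terms of the remaining reward.
2. Theorems 3.3 and 3.4: the two-sided rates, including the burn-in phase. Corollary 3.5 sharpens $\Theta(1/t)$ to an exact constant.
3. Theorem 3.6: from an initial optimal-action probability $x$, RE(1) needs $\Omega(x^{-(K-1)})$ steps, while a suitable RE($S$) needs $O(x^{-1}\log(1/x))$.

Section 4 identifies what is taken from earlier work, and Section 5 lists limitations. The appendices contain the complete proofs. Theorem 3.1 needs only Appendix A.

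## 2 A high-level view of RE(S) through reciprocal weights

Consider $K\ge2$ actions with mean rewards $\mu(1),\dots,\mu(K)$. Logits $\theta\in\mathbb R^K$ define the policy $\pi_\theta(a)=e^{\theta(a)}/Z(\theta)$, where $Z(\theta)=\sum_je^{\theta(j)}$. The reward of a policy is $J(\pi)=\langle\pi,\mu\rangle$.

> **Algorithm 1: RE($S$) with exact gradients.** Take $\theta_{0,0}\in\mathbb R^K$, an integer $S\ge1$ and $\eta>0$, and write $\pi_{b,s}=\pi_{\theta_{b,s}}$. In stage $b=0,1,\dots$, for $s=0,\dots,S-1$, set
> $$\theta_{b,s+1}=\theta_{b,s}+\eta g_{b,s},\qquad g_{b,s}(a)=\pi_{b,0}(a)\mu(a)-J(\pi_{b,0})\,\pi_{b,s}(a).\tag{1}$$
> Then set $\theta_{b+1,0}=\theta_{b,S}$.

For motivation, consider the on-policy flow $\dot\theta(a)=\pi(a)(\mu(a)-J)$. The factor $\pi(a)$ is the obstacle, since it lets the optimal action move arbitrarily slowly. In the variables $u(a)=e^{-\theta(a)}$, the flow reads
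$$\dot u(a)=\frac{J-\mu(a)}{Z}.$$
The speed factor $1/Z$ is now the same for all actions, so it can be absorbed into a clock $\tau=\int dt/Z$. If $J$ stayed a fixed distance below $\mu(a)$ and the clock ran forever, then $u(a)$ would become negative. The clock does run forever, because the product of the $u(a)$ is conserved.

For Algorithm 1, discreteness and staleness add only an $o(1)$ term to the slope $J-\mu(a)$. Such a term does not affect the argument.

## 3 Detailed analysis for bandits and softmax policies

We treat global convergence in Section 3.1, rates in Section 3.2, and the comparison with on-policy learning in Section 3.3.

**Problem setup.** As in Wang et al. (2026), assume throughout that
$$\mu_{\max}=\mu(1)>\mu(a)\ge\mu_{\min}>0\quad(a\ge2),\qquad \kappa:=1-\eta\mu_{\max}/4>0.$$
Let $\Delta_a=\mu_{\max}-\mu(a)$ and $\Delta=\min_{a\ge2}\Delta_a$. The suboptimality gap is
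$$D(\pi)=\mu_{\max}-J(\pi)=\sum_a\Delta_a\pi(a)\ge\Delta\,(1-\pi(1)).$$
A single subscript refers to the start of a stage: $\theta_b=\theta_{b,0}$, $\pi_b=\pi_{b,0}$, $J_b=J(\pi_b)$, $d_b=D(\pi_b)$ and $Z_b=Z(\theta_b)$. We define $g_{b,S}$ by the formula in (1) as well. The step count is $t=bS+s$, and $\|\cdot\|$ is the Euclidean norm.

The reciprocal weights and the clock are
$$u_b(a)=e^{-\theta_b(a)},\qquad h_b=\frac{\eta S}{Z_b},\qquad\tau_b=\sum_{k<b}h_k.$$
Each $g_{b,s}$ has coordinate sum zero, so the sum of the logits never changes. Thus
$$u_b(a)\pi_b(a)=\frac1{Z_b},\qquad\prod_au_b(a)=\prod_au_0(a).\tag{2}$$
The definition of the softmax also gives
$$e^{-2\|\theta'-\theta\|_\infty}\le\frac{\pi_{\theta'}(a)}{\pi_\theta(a)}\le e^{2\|\theta'-\theta\|_\infty}.\tag{3}$$

### 3.1 Global convergence

**Theorem 3.1.** *For every $\theta_{0,0}\in\mathbb R^K$ and every fixed $S\ge1$, we have $\pi_{b,s}\to e_1=(1,0,\dots,0)$ as $b\to\infty$, for all $0\le s\le S$.*

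*Proof sketch.* The ascent inequality gives $J_b\uparrow J_\infty$ and vanishing steps. Hence $u_{b+1}(a)-u_b(a)=h_b(J_\infty-\mu(a)+o(1))$. By (2) the clock diverges, so $0\le u_b(a)/\tau_b\to J_\infty-\mu(a)$ for every $a$. Appendix A gives the details. ∎

### 3.2 Two-sided convergence rates

Theorem 3.1 shows that $p_{\min}:=\inf_b\pi_b(1)$ is positive. Put
$$c=\kappa\left(\frac{p_{\min}\Delta}{2\|\mu\|}\right)^2,\qquad\rho_0=\left(\frac{\mu_{\min}}{\mu_{\max}}\right)^2.$$

**Lemma 3.2 (Progress within a stage).** *For all $b\ge0$ and $0\le s\le S$,*
$$c\min\{\eta sd_b^2,\,d_b\}\le d_b-D(\pi_{b,s})\le2\eta sd_b^2,\qquad D(\pi_{b,s})\ge\rho_0d_b.$$

*Proof sketch.* When $\eta\mu_{\max}<4$, the Jacobian of an inner step is a symmetric stochastic matrix. So the gradient cannot grow and the logits cannot travel far, which gives the last two inequalities. The first comes from the identity $\operatorname{Var}_{\pi_b}(\mu)=\langle g_{b,s},\mu\rangle+J_b(J(\pi_{b,s})-J_b)$: either the reward has already risen or the gradient is still large. See Appendix B.1. ∎

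**Theorem 3.3 (Upper bound).** *Let $\bar b$ be the least integer $b\ge0$ with $(1+c)^b\ge\eta Sd_0$. For $0\le s\le S$,*
$$D(\pi_{b,s})\le d_0(1+c)^{-b}\quad(b\le\bar b),\qquad D(\pi_{b,s})\le\frac1{d_{\bar b}^{-1}+c\eta(t-\bar bS)}\quad(b\ge\bar b).$$

**Theorem 3.4 (Lower bound).** *Let $A\ge2$ and $0<\rho\le\rho_0$. For all integers $0\le m\le b$ and $0\le s\le S$,*
$$D(\pi_{b,s})\ge d_0\rho^{b+1},\qquad D(\pi_{b,s})\ge\frac1{d_0^{-1}\rho^{-m}+(A/\rho)\eta(t-mS)}.$$

Both theorems follow by summing the increments of $1/D$ (Appendix B.2).

Wang et al. state the lower bound for one particular $m$, with $A=4+6\eta\mu_{\max}$ and $\rho=ze^{-1/z}$, where $z=\mu_{\min}\Delta/\mu_{\max}^2$. Since $ze^{-1/z}\le z^2\le\rho_0$, Theorem 3.4 contains their statement.

The proof of Theorem 3.1 also determines the leading constant (Appendix B.3). For the gap, this constant is independent of $S$, of $\mu$ and of the initialization.

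**Corollary 3.5 (Exact asymptotics).** *For fixed $S$, as $t\to\infty$,*
$$\pi_{b,s}(a)\sim\frac1{K\eta\Delta_at}\quad(a\ge2),\qquad D(\pi_{b,s})\sim\frac{K-1}{K\eta t}.$$

### 3.3 Benefits of stale rollouts

Let $K\ge3$, and suppose also that $\mu(2)>\mu(a)$ for $a\ge3$. Fix positive weights $w(2),\dots,w(K)$ with sum one. Start from $\pi_0(1)=x$ and $\pi_0(a)=(1-x)w(a)$ for $a\ge2$. For $0<\epsilon<\Delta/2$, let $T_\epsilon(S)=\inf\{bS:d_b\le\epsilon\}$.

**Theorem 3.6.** *There are integers $S_x=\Theta(1/x)$ such that, as $x\to0$,*
$$T_\epsilon(1)=\Omega\big(x^{-(K-1)}\big),\qquad T_\epsilon(S_x)=O\big(x^{-1}\log(1/x)\big).$$
*In particular, $T_\epsilon(S_x)/T_\epsilon(1)\to0$. The constants depend only on $K,\mu,w,\eta,\epsilon$.*

*Proof sketch.* For $S=1$, the weight $u(1)$ starts at $1/x$, so the clock must advance by order $1/x$. Partway through, every $u(a)$ with $a\ne2$ is $\Omega(1/x)$. The conserved product then forces $u(2)$, and with it each clock increment, to be $O(x^{K-2})$. For large $S$, the last gradient of a stage is $O(1/S)$. Once this is small compared with $x$, each stage multiplies $\pi_b(1)$ by at least a fixed factor above one until the target is reached. See Appendix C. ∎

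## 4 Related work

**Reward-weighted fitting.** The closest work is Wang et al. (2026). Theorems 3.1, 3.3, 3.4 and 3.6 are theirs, and we know of no other proofs for general $S$. Their convergence proof also begins with Lemma A.1 and the limit $g_{b,s}(a)/\pi_b(a)\to\mu(a)-J_\infty$. Ours replaces the rest of it. We also follow them in the form of Lemma 3.2, in summing increments of $1/D$, in using the target logits $\theta_b+\log\mu$, and in applying logit conservation to the on-policy lower bound. The surrogate inequality in Lemma A.1 belongs to the expectation-maximization view of reinforcement learning (Dayan and Hinton, 1997; Ghosh et al., 2020).

**Softmax policy gradient.** For $S=1$, Agarwal et al. (2021) prove convergence in Markov decision processes by sorting actions according to their limiting advantage. They also use conservation of the logit sum. Mei et al. (2020) build their rates on that result, and Liu et al. (2024) extend its proof to arbitrary constant step sizes. Walton (2020) gives a short argument for the continuous-time flow started at the uniform policy.

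**Reciprocal weights and monotone maps.** The variables $e^{-\theta(a)}$ are not new. Lattimore (2026) and Jia and Ouyang (2026) combine them with logit conservation to bound logits from below in on-policy regret analyses. Jia and Ouyang record the first identity in (2), as well as a lower bound on $Z$ of the kind used in Appendix C.1. Varre et al. (2026) use differences of reciprocal weights to prove order preservation in a softmax gradient flow. What we add is the asymptotic slope on the common clock, with optimality deduced from its sign. Lemma B.1 is an instance of the classical link between order preservation and nonexpansiveness (Crandall and Tartar, 1980), and we prove it directly.

## 5 Limitations and future work

Like the original theorems, ours concern exact gradients and tabular bandits, and we report no experiments. Theorem 3.3 as originally stated asks only for some $c>0$ depending on $K,\mu,\eta,p_{\min}$. Our value is quadratic in $\Delta$, whereas the value in the original proof is linear in $\Delta$ and so is better for small gaps. Corollary 3.5 does not say when its asymptotic regime begins. It would be interesting to know whether the slope argument extends to sampled gradients.

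## References

- A. Agarwal, S. M. Kakade, J. D. Lee and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR* 22(98), 2021.
- C. Arnal, G. Narozniak, V. Cabannes, Y. Tang, J. Kempe and R. Munos. Asymmetric REINFORCE for off-policy reinforcement learning: Balancing positive and negative rewards. *NeurIPS*, 2025.
- M. G. Crandall and L. Tartar. Some relations between nonexpansive and order preserving mappings. *Proc. AMS* 78, 1980.
- P. Dayan and G. E. Hinton. Using expectation-maximization for reinforcement learning. *Neural Computation* 9(2), 1997.
- H. Dong et al. RAFT: Reward ranked finetuning for generative foundation model alignment. *TMLR*, 2023.
- D. Ghosh, M. C. Machado and N. Le Roux. An operator view of policy gradient methods. *NeurIPS*, 2020.
- Y. Jia and D. Ouyang. Convergence and regret of the policy gradient for multi-armed bandits in diffusion environment. arXiv:2607.29593, 2026.
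- T. Lattimore. A Lyapunov analysis of softmax policy gradient for stochastic bandits. arXiv:2603.26547, 2026.
- J. Liu, W. Li and K. Wei. Elementary analysis of policy gradient methods. arXiv:2404.03372, 2024.
- J. Mei, C. Xiao, C. Szepesvári and D. Schuurmans. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020.
- M. Štrupl, F. Faccio, D. R. Ashley, R. K. Srivastava and J. Schmidhuber. Reward-weighted regression converges to a global optimum. *AAAI*, 2022.
- A. Varre, M. Rofin and N. Flammarion. Gradient flow polarizes softmax outputs towards low-entropy solutions. arXiv:2603.06248, 2026.
- N. Walton. A short note on soft-max and policy gradients in bandits problems. arXiv:2007.10297, 2020.
- Z. Wang, Y. Chen, Y. Li and B. Ding. Fine-tuning on self-generated and reward-weighted data: Learning dynamics, convergence rates, and benefits of off-policyness. arXiv:2609.36945, 2026.
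- R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning* 8, 1992.
- E. Zelikman, Y. Wu, J. Mu and N. Goodman. STaR: Bootstrapping reasoning with reasoning. *NeurIPS*, 2022.

## A Proofs for Section 3.1

**Lemma A.1 (Ascent).** *The function $L_b(\theta)=\sum_a\pi_b(a)\mu(a)\log\pi_\theta(a)$ is concave, with gradient $g_{b,s}$ at $\theta_{b,s}$. Step $s$ of stage $b$ increases it by at least $\kappa\eta\|g_{b,s}\|^2$. Moreover,*
$$J(\pi_{b,s})-J_b\ge\kappa\eta\sum_{k<s}\|g_{b,k}\|^2\qquad(0\le s\le S).\tag{4}$$

*Proof.* Write $L_b(\theta)=\sum_a\pi_b(a)\mu(a)\theta(a)-J_b\log Z(\theta)$. Differentiating gives the stated gradient and the Hessian $-J_bH(\pi_\theta)$, where $H(\pi)=\operatorname{diag}(\pi)-\pi\pi^\top$. This $H$ is a covariance matrix with absolute row sums $2\pi(a)(1-\pi(a))\le1/2$, so $0\preceq H\preceq I/2$. By Taylor's theorem, step $s$ gains at least $(\eta-\eta^2J_b/4)\|g_{b,s}\|^2\ge\kappa\eta\|g_{b,s}\|^2$. Finally, $\log z\le z-1$ with $z=\pi_{b,s}(a)/\pi_b(a)$ gives $L_b(\theta_{b,s})-L_b(\theta_b)\le J(\pi_{b,s})-J_b$. ∎

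**Proof of Theorem 3.1.** By (4), $J_b$ increases to a limit $J_\infty\le\mu_{\max}$, and
$$\sum_b\sum_{s<S}\|g_{b,s}\|^2\le\frac{\mu_{\max}}{\kappa\eta}.\tag{5}$$

*Step 1: the increments.* Since $S$ is fixed, (5) gives $\max_{s\le S}\|\theta_{b,s}-\theta_b\|\to0$. Hence $\pi_{b,s}(a)/\pi_b(a)\to1$ by (3). Summing (1) over a stage gives
$$y_b(a):=\theta_b(a)-\theta_{b+1}(a)=\eta S\,\pi_b(a)\big(J_\infty-\mu(a)+o(1)\big).\tag{6}$$
Since $y_b(a)\to0$, we have $e^{y_b(a)}-1=y_b(a)(1+o(1))$. Using $u_b(a)\pi_b(a)=1/Z_b$, we obtain
$$u_{b+1}(a)-u_b(a)=u_b(a)\big(e^{y_b(a)}-1\big)=h_b\big(J_\infty-\mu(a)+o(1)\big).\tag{7}$$

*Step 2: the clock diverges.* Suppose $\sum_bh_b<\infty$. By (7), every $u_b(a)$ is bounded above. Their product is a positive constant, so each is also bounded away from zero. Then $Z_b=\sum_a1/u_b(a)$ is bounded, and $h_b=\eta S/Z_b$ is not summable, a contradiction. Hence $\tau_b\to\infty$.

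*Step 3: the slope is nonnegative.* Summing (7) and dividing by $\tau_b\to\infty$ gives
$$\frac{u_b(a)}{\tau_b}\longrightarrow J_\infty-\mu(a).\tag{8}$$
The left side is positive, so $J_\infty\ge\mu(1)$, that is, $d_b\to0$. By (4), $\Delta(1-\pi_{b,s}(1))\le D(\pi_{b,s})\le d_b\to0$. ∎

## B Proofs for Section 3.2

### B.1 Proof of Lemma 3.2

**Lemma B.1 (Averaging).** *In each stage, $\|g_{b,s}\|$ is nonincreasing for $0\le s\le S$, and*
$$\|\theta_{b,s}-\theta_b\|_\infty\le\min\{\eta sd_b,\ \log(\mu_{\max}/\mu_{\min})\}.$$

*Proof.* The inner step $G(\theta)=\theta+\eta\nabla L_b(\theta)$ has Jacobian $I-\eta J_bH(\pi_\theta)$. This matrix is symmetric and its rows sum to one. Its off-diagonal entries are nonnegative, and its diagonal entries are at least $1-\eta J_b/4>0$. Integrating along a segment gives
$$G(\theta)-G(\theta')=P(\theta-\theta')$$
for a symmetric stochastic matrix $P$ depending on $\theta$ and $\theta'$. For any such $P$ and any vector $v$, we have $\|Pv\|\le\|v\|$, and all coordinates of $Pv$ lie in $[\min v,\max v]$.

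Taking $(\theta,\theta')=(\theta_{b,s+1},\theta_{b,s})$ gives $g_{b,s+1}=Pg_{b,s}$. So neither $\|g_{b,s}\|$ nor $\|g_{b,s}\|_\infty$ increases. Also, $g_{b,0}(a)=\pi_b(a)d_b-\pi_b(a)\Delta_a$ is a difference of two numbers in $[0,d_b]$. Thus $\|g_{b,s}\|_\infty\le d_b$, which gives the bound $\eta sd_b$.

The point $\theta^*=\theta_b+\log\mu$ is fixed by $G$, because $\pi_{\theta^*}(a)=\pi_b(a)\mu(a)/J_b$. So each step multiplies $v_s=\theta^*-\theta_{b,s}$ by a stochastic matrix. Since $v_0=\log\mu$, all coordinates of $v_s$ stay in $[\log\mu_{\min},\log\mu_{\max}]$. The second bound follows from $\theta_{b,s}-\theta_b=v_0-v_s$. ∎

**Upper bounds on progress.** The gap $D(\pi)$ is a nonnegative combination of the $\pi(a)$. Hence (3) and Lemma B.1 give
$$D(\pi_{b,s})\ge d_b\max\{e^{-2\eta sd_b},\rho_0\}\ge d_b\max\{1-2\eta sd_b,\ \rho_0\}.$$

**Lower bound on progress.** Let $E=d_b-D(\pi_{b,s})=J(\pi_{b,s})-J_b\ge0$. By (1), $\langle g_{b,s},\mu\rangle=\operatorname{Var}_{\pi_b}(\mu)-J_bE$. Keeping only the pairs that contain action 1,
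$$\operatorname{Var}_{\pi_b}(\mu)=\sum_{a<j}\pi_b(a)\pi_b(j)\big(\mu(a)-\mu(j)\big)^2\ge\pi_b(1)\sum_j\pi_b(j)\Delta_j^2\ge p_{\min}\Delta d_b.$$
Since $J_b\le\|\mu\|$, Cauchy–Schwarz gives $\|g_{b,s}\|+E\ge2\gamma d_b$, where $\gamma=p_{\min}\Delta/(2\|\mu\|)<1$. So either $E\ge\gamma d_b$ or $\|g_{b,s}\|\ge\gamma d_b$. In the second case, all earlier gradients of the stage are at least as large, and (4) gives $E\ge\kappa\gamma^2\eta sd_b^2$. Both cases give the claim, as $c=\kappa\gamma^2\le\gamma$. ∎

### B.2 Proofs of Theorems 3.3 and 3.4

Divide the progress bounds in Lemma 3.2 by $d_bD(\pi_{b,s})$, which lies in $[\rho_0d_b^2,d_b^2]$. This gives
$$c\min\{\eta s,1/d_b\}\le\frac1{D(\pi_{b,s})}-\frac1{d_b}\le\frac{2\eta s}{\rho_0}.\tag{9}$$

**Upper bound.** Suppose $b<\bar b$ and $1/d_b\ge(1+c)^b/d_0$. By the definition of $\bar b$, also $\eta S\ge(1+c)^b/d_0$. Then (9) with $s=S$ gives $1/d_{b+1}\ge(1+c)^{b+1}/d_0$. Induction and $D(\pi_{b,s})\le d_b$ prove the first claim.

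For $b\ge\bar b$, we now have $1/d_b\ge1/d_{\bar b}\ge\eta S$, so the minimum in (9) equals $\eta s$. Summing from stage $\bar b$ proves the second claim. ∎

**Lower bound.** Iterating $D(\pi_{b,s})\ge\rho d_b$ gives the first claim, and also $1/d_m\le\rho^{-m}/d_0$. Summing the right inequality in (9) from stage $m$, with $2/\rho_0\le A/\rho$, gives the second. ∎

### B.3 Proof of Corollary 3.5

Fix $a\ge2$. Since $J_\infty=\mu_{\max}$, (8) says $u_b(a)\sim\Delta_a\tau_b$. By (6) and (2),
$$y_b(a)\sim\eta S\Delta_a\pi_b(a)\sim h_b/\tau_b.$$
The last expression is the same for all $a\ge2$. Since $\sum_jy_b(j)=0$, it follows that $y_b(a)-y_b(1)\sim Ky_b(a)$. Therefore $R_b=\pi_b(1)/\pi_b(a)$ satisfies
$$R_{b+1}-R_b=R_b\big(e^{y_b(a)-y_b(1)}-1\big)\sim K\eta S\Delta_a\pi_b(1)\longrightarrow K\eta S\Delta_a.$$
Hence $1/\pi_{b,s}(a)\sim R_b\sim K\eta\Delta_at$. Summing $\Delta_a\pi_{b,s}(a)$ over $a\ge2$ gives the claim for $D$. ∎

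## C Proofs for Section 3.3

Throughout, $x$ is sufficiently small, and implicit constants depend only on $K,\mu,w,\eta,\epsilon$.

### C.1 Part 1 of Theorem 3.6: lower bound for RE(1)

Let $S=1$. A common shift of the logits changes no policy, so take $\theta_0=\log\pi_0$. Then $u_0(1)=1/x$ and $u_0(a)=\Theta(1)$ for $a\ge2$. By (2) and $K\ge3$, for every $b$,
$$\prod_au_b(a)=\Theta(1/x),\qquad\frac{h_b}\eta=\frac1{Z_b}\le\min_au_b(a)=O(x^{-1/K})=O(x^{-1/3}).\tag{10}$$

Here $y_b(a)=-\eta g_{b,0}(a)$ lies in $[-4,4]$, and $u_b(a)y_b(a)=h_b(J_b-\mu(a))$. Since $e^y-1=y+O(y^2)$ on this interval,
$$u_{b+1}(a)-u_b(a)=h_b\big(J_b-\mu(a)\big)+O\big(h_b\|g_{b,0}\|\big).$$
Put $\sigma=1/(4\mu_{\max}x)$ and consider any $b$ with $\tau_b\le2\sigma$. By (10), $\sum_{k<b}h_k^2=O(\tau_bx^{-1/3})=O(x^{-4/3})$. Summing the increments and bounding the errors by Cauchy–Schwarz and (5), we get
$$u_b(a)=u_0(a)+\sum_{k<b}h_k\big(J_k-\mu(a)\big)+O(x^{-2/3}).\tag{11}$$

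**The target is not reached while $\tau_b\le2\sigma$.** By (11), $u_b(1)\ge1/x-2\sigma\mu_{\max}-O(x^{-2/3})\ge1/(4x)$. So $\pi_b(1)=1/(u_b(1)Z_b)=O(x^{2/3})$, which is below $1/2$. Hence $d_b\ge\Delta/2>\epsilon$.

**The clock is slow while $\sigma\le\tau_b\le2\sigma$.** For $a\ge3$, subtracting two instances of (11) gives
$$u_b(a)\ge u_b(a)-u_b(2)=\big(\mu(2)-\mu(a)\big)\tau_b+O(x^{-2/3})=\Omega(1/x).$$
Thus all $K-1$ weights other than $u_b(2)$ are $\Omega(1/x)$. By (10), $h_b\le\eta u_b(2)=O(x^{K-2})$.

The clock diverges, and by (10) all its increments are at most $\sigma/2$. It therefore visits $[\sigma,3\sigma/2]$. From there it needs $\Omega(\sigma/x^{K-2})=\Omega(x^{-(K-1)})$ steps to exceed $2\sigma$. ∎

### C.2 Part 2 of Theorem 3.6: upper bound for RE(S)

**The last gradient of a stage is small.** Fix $b$ and put $z_s=\theta_{b,S}-\theta_{b,s}$. Concavity and Lemmas A.1 and B.1 give
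$$\langle g_{b,s},z_s\rangle\ge L_b(\theta_{b,S})-L_b(\theta_{b,s})\ge\kappa\eta(S-s)\|g_{b,S}\|^2.$$
Also, $2\eta\langle g_{b,s},z_s\rangle=\|z_s\|^2-\|z_{s+1}\|^2+\eta^2\|g_{b,s}\|^2$. Summing over $s<S$ and applying Lemma B.1 and (5), we find
$$\kappa\eta^2S^2\|g_{b,S}\|^2\le K\log^2(\mu_{\max}/\mu_{\min})+\eta\mu_{\max}/\kappa.$$
Hence $\|g_{b,S}\|\le M/S$ for a constant $M>0$ depending only on $K,\mu,\eta$.

**Counting stages.** Take $S=S_x=\lceil4M/(\Delta x)\rceil$ and $x\le\epsilon/\mu_{\max}$. Suppose $d_b>\epsilon$ and $p:=\pi_b(1)\ge x$. Then $1-p\ge d_b/\mu_{\max}\ge x$, so
$$d_bp\ge\Delta p(1-p)\ge\Delta x/2\ge2\|g_{b,S}\|.$$
The definition of $g_{b,S}(1)$ now gives
$$J_b\big(\pi_{b+1}(1)-p\big)=d_bp-g_{b,S}(1)\ge d_bp/2\ge\epsilon p/2.$$
By induction, $\pi_b(1)\ge x\big(1+\epsilon/(2\mu_{\max})\big)^b$ up to the first stage with $d_b\le\epsilon$. Since $\pi_b(1)\le1$, that stage has index $O(\log(1/x))$. Multiplying by $S_x$ gives $T_\epsilon(S_x)=O(x^{-1}\log(1/x))$.

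Combining the two parts, $T_\epsilon(S_x)/T_\epsilon(1)=O(x^{K-2}\log(1/x))\to0$. ∎
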